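# Sharp complexity estimates based on volumes induced by computational units

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural networks; Model complexity; Integral transforms; Approximate Carathéodory theorem; Holmes–Thompson volume; Entropy numbers

**Abstract.** Infinite networks are approximated by finite networks that preserve the signs and the total magnitude of the output weights. In every normed space, the product of the errors achievable with $1,\dots,n$ units is shown to be bounded by the normalized mean volume of a simplex spanned by random units. The inequality is sharp for every $n$ and strengthens Kůrková's upper bound on the variational norm. It yields an entropy bound for $n$-term approximation in all normed spaces, and uniform estimates for perceptrons with arbitrary bounded monotone activations.

## 1. Introduction

Replacing an integral by a short sum is a basic task of approximation theory. In neurocomputing it arises for functions

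$$f(x)=\int_A w(a)\phi(x,a)\,d\mu(a), \tag{1}$$

which are computed by one-hidden-layer networks with infinitely many units $\phi(\cdot,a)$. The number of terms needed to approximate the integral bounds the model complexity of $f$.

Classical estimates of this number have two steps. The first bounds the variation of $f$ with respect to the dictionary $G_\phi$ of units. Extending results of Barron (1993) and Kainen and Kůrková (2009), Kůrková (2012, Theorem 5.1) proved that

$$\|f\|_{G_\phi}\le\|w\|_1:=\|w\|_{\mathcal L^1(A,\mu)} \tag{2}$$

whenever $G_\phi$ is bounded and all bounded linear functionals commute with the integral. Thus $f$ is a limit of finite networks whose output weights have $\ell_1$-norm at most $\|w\|_1$. The second step supplies a rate, by the theorem of Maurey (Pisier, 1981), Jones (1992) and Barron (1993). It requires a space of nontrivial type (see Ivanov & Kadets, 2026), which excludes $\mathcal L^1$ and the supremum norm.

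The second step has been refined in several ways. Makovoz (1996) exploited compactness of the dictionary, and Siegel and Xu (2024) exploited smooth parameterization in spaces of type 2. Reis and Rothvoss (2022) bounded the worst-case error in an arbitrary norm by a series of vector balancing constants. Tinarrage (2026) found the best dimension-dependent constant for equal weights in Euclidean spaces. Neumayer, Schäfer, and Ullrich (2026) obtained spectral bounds for positive weights in reproducing kernel Hilbert spaces.

Closest to the present work is the result of Li and Siegel (2024). They showed that in Hilbert spaces the error with $n$ units is at most a constant times $\|f\|_{G_\phi}\varepsilon_n$, where $\varepsilon_n$ is the $n$-th entropy number of the symmetric convex hull of the dictionary. The extension to $\mathcal L^p$ by Li (2024) has an extra factor $n^{1/2-1/p}$ for $2\le p<\infty$ and $n^{2/p-1}$ for $1<p<2$.

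Here both steps are replaced by one inequality, with no geometric assumption on the space. Let $\delta_k$ be the error of approximation of (1) by $k$ of its own units, with output weights of the original signs and of $\ell_1$-norm $\|w\|_1$. We prove that

$$\delta_1\delta_2\cdots\delta_n\le V_n(w)^n, \tag{3}$$

where $V_n(w)^n$ is the normalized mean volume of a simplex whose $n+1$ vertices are signed units drawn with density proportional to $|w|$. The right-hand side depends on the individual network, and for every $n$ there are networks attaining equality. Inequality (3) implies (2), Carathéodory's theorem with the exact number of terms, and Maurey's rates up to constants. It also gives the bound $4\pi\|f\|_{G_\phi}\varepsilon_n$ in every normed space. The proof applies Stokes' theorem to the Hessian determinant of the norm on a random simplex.

Section 2 fixes notation and assumptions. Section 3 introduces the volumes and estimates them. Section 4 proves (3) for finite convex combinations. Section 5 treats infinite networks, sharpness and consequences. Section 6 concerns perceptrons, and Section 7 comments on the scope of the results. Standard tools are stated in the Appendix.

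## 2. Infinite networks and their discretizations

Let $\mathcal X$ be a real linear space with a seminorm $\|\cdot\|$. We write $\|f-S\|$ for the distance from $f$ to a set $S$. The sets of linear and of convex combinations of at most $k$ elements of $G$ are denoted by $\operatorname{span}_kG$ and $\operatorname{conv}_kG$. For a bounded nonempty subset $G$ of a normed space, *$G$-variation* is

$$\|f\|_G:=\inf\{c>0\mid f/c\in\operatorname{cl}\operatorname{conv}(G\cup-G)\}.$$

Throughout, $G_\phi=\{\phi(\cdot,a)\mid a\in A\}\subset\mathcal X$ is a dictionary with $s_\phi:=\sup_a\|\phi(\cdot,a)\|<\infty$, the measure $\mu$ on $A$ is $\sigma$-finite, and $0<\|w\|_1<\infty$. Put

$$g_a:=\operatorname{sign}(w(a))\,\phi(\cdot,a),\qquad G_w:=\{g_a\mid w(a)\ne0\},\qquad dP_w:=\frac{|w|\,d\mu}{\|w\|_1}.$$

We say that $w$ *represents* $f\in\mathcal X$ if the following two conditions hold.

**(R1)** There is a set $\Lambda$ of linear functionals such that $\|h\|=\sup_{l\in\Lambda}|l(h)|$ for all $h\in\mathcal X$, and for each $l\in\Lambda$ the function $a\mapsto l(\phi(\cdot,a))$ is measurable and
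$$l(f)=\int_Aw(a)\,l(\phi(\cdot,a))\,d\mu(a).$$

**(R2)** For every $m$ and $c\in\mathbb R^m$, the function $(a_1,\dots,a_m)\mapsto\|\sum_ic_i\phi(\cdot,a_i)\|$ is measurable for the completion of $\mu^m$.

So only a norming set of functionals has to commute with the integral. Both conditions are verified for the usual function spaces in Theorem 5.2.

The *discretization errors* are

$$\delta_k:=\big\|f-\|w\|_1\operatorname{conv}_kG_w\big\|,\qquad k\ge1.$$

They are non-increasing, and $\|f-\operatorname{span}_kG_\phi\|\le\delta_k$. In a normed space, $\delta_k\to0$ implies (2).

## 3. Volumes induced by computational units

Let $\lambda_n$ be the Lebesgue measure on $\mathbb R^n$ and $\omega_n$ the measure of the Euclidean unit ball. For $z_0,\dots,z_n\in\mathcal X$ define

$$Y(z_0,\dots,z_n):=\big\{(l(z_i-z_0))_{i=1}^n\;\big|\;l\text{ linear},\ |l(\cdot)|\le\|\cdot\|\big\},$$

$$\operatorname{Vol}(z_0,\dots,z_n):=\lambda_n\big(Y(z_0,\dots,z_n)\big).$$

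By the Hahn–Banach theorem, $Y$ is the compact convex set with support function $c\mapsto\|\sum_ic_i(z_i-z_0)\|$. It is the polar of

$$L:=\Big\{c\in\mathbb R^n\;\Big|\;\Big\|\sum_ic_i(z_i-z_0)\Big\|\le1\Big\}.$$

Thus $\operatorname{Vol}$ is $n!\,\omega_n$ times the volume of the simplex in the sense of Holmes and Thompson (1979). It vanishes when $L$ is unbounded, in particular when the points are affinely dependent. For the supremum norm, $Y$ is the closed symmetric convex hull of the vectors $(z_i(x)-z_0(x))_{i=1}^n$, where $x$ ranges over the inputs.

For independent $a_0,\dots,a_n$ with distribution $P_w$, put

$$V_n(w):=\|w\|_1\left(\frac{\mathbb E\operatorname{Vol}(g_{a_0},\dots,g_{a_n})}{n+1}\right)^{1/n}.$$

The expectation exists under (R2). Indeed, the values of the support function at rational points are measurable, so $Y$ is measurable for the Hausdorff metric, in which the volume of compact convex sets is continuous.

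We shall use the set

$$Z_n:=\{(y_i-y_0)_{i=1}^n\mid y\in[0,1]^{n+1}\}.$$

It is convex and symmetric. Being the sum of $[0,1]^n$ and the segment from $0$ to $(-1,\dots,-1)$, it has measure $n+1$.

**Proposition 3.1.** *Let $z_0,\dots,z_n\in\mathcal X$ and $\operatorname{Vol}=\operatorname{Vol}(z_0,\dots,z_n)$.*

(i) *If $\|z_i-z_j\|\le D$ for all $i,j$, then $\operatorname{Vol}\le(n+1)D^n$.*

(ii) *If $\operatorname{conv}\{z_0,\dots,z_n\}$ is covered by $2^m$ balls of radius $\varepsilon$, then $\operatorname{Vol}\le2^m(2\pi\varepsilon)^n$.*

(iii) *If $\gamma_i$ are independent standard Gaussian variables, then*
$$\operatorname{Vol}^{1/n}\le\frac{\pi\sqrt e}{n}\,\mathbb E\Big\|\sum_{i=1}^n\gamma_i(z_i-z_0)\Big\|.$$

**Proof.** (i) The numbers $l(z_i)$ lie in an interval of length $D$, so $Y\subseteq DZ_n$.

(ii) We may assume that $L$ is bounded. The map $c\mapsto z_0+\sum_ic_i(z_i-z_0)$ sends a simplex of measure $1/n!$ onto the convex hull. The preimage $C$ of a ball of radius $\varepsilon$ is convex, and $C-C\subseteq2\varepsilon L$. The Brunn–Minkowski inequality gives $\lambda_n(C)\le\varepsilon^n\lambda_n(L)$. Hence $1/n!\le2^m\varepsilon^n\lambda_n(L)$. By Theorem A.1(i) and (A.1),
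$$\operatorname{Vol}\le\omega_n^2/\lambda_n(L)\le n!\,\omega_n^2\,2^m\varepsilon^n\le2^m(2\pi\varepsilon)^n.$$

(iii) Apply Theorem A.1(ii), using $\omega_n^{1/n}\le\sqrt{2\pi e/n}$ and $\mathbb E\|\gamma\|_2\ge\mathbb E\|\gamma\|_1/\sqrt n=\sqrt{2n/\pi}$. □

By (i), $V_n(w)\le\|w\|_1\operatorname{diam}G_w$. In separable spaces these quantities tend to zero, whatever the geometry of the norm.

**Proposition 3.2.** *If $\mathcal X$ is a separable normed space and $w$ represents $f$, then $V_n(w)\to0$.*

**Proof.** Let $\|w\|_1=1$ and $\eta>0$. By separability, $\Lambda$ can be taken countable. So $r(a):=\|g_a-E\|$ is measurable for each finite-dimensional subspace $E$. By dominated convergence, we can choose $E$, of dimension $m$ say, with $\mathbb Er\le\eta$.

Take $h_i\in E$ with $\|g_{a_i}-h_i\|=r(a_i)$. Then
$$Y(g_{a_0},\dots,g_{a_n})\subseteq Y'+\prod_{i=1}^n[-r(a_i),r(a_i)],$$
where $Y'=Y(g_{a_0},h_1,\dots,h_n)\subseteq[-3s_\phi,3s_\phi]^n$ has dimension at most $m+1$. Adding the segments one at a time shows that the set on the right has measure
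$$\sum_{I\subseteq\{1,\dots,n\}}\lambda_{|I|}(\pi_IY')\prod_{i\notin I}2r(a_i),$$
where $\pi_I$ is the coordinate projection. Therefore
$$\mathbb E\operatorname{Vol}\le\sum_{j\le m+1}\binom nj(6s_\phi)^j(2\eta)^{n-j},$$
and $\limsup_nV_n(w)\le2\eta$. □

## 4. A product inequality for convex combinations

Let $\psi:\mathbb R^N\to\mathbb R$ be convex and of class $\mathcal C^\infty$. Let $\Delta_k$ be the simplex of all $t=(t_0,\dots,t_k)$ with $t_i\ge0$ and $\sum_it_i=1$. We use $t_1,\dots,t_k$ as oriented coordinates. The measure $dt=dt_1\cdots dt_k$ is invariant under permutations of $t_0,\dots,t_k$.

Given $z_0,\dots,z_k\in\mathbb R^N$, define the following functions of $t$:

$$x:=\sum_{i=0}^kt_iz_i,\qquad y_i:=\nabla\psi(x)\cdot z_i,\qquad H_{ij}:=z_i\cdot\nabla^2\psi(x)z_j,$$

$$J:=\det\big((z_i-z_0)\cdot\nabla^2\psi(x)(z_j-z_0)\big)_{i,j=1}^k.$$

Convexity gives $J\ge0$. Let $J_j$ be the determinant of $H=(H_{im})_{i,m=0}^k$ with row $j$ replaced by $\mathbf 1=(1,\dots,1)$. A simultaneous permutation of the $z_i$ and the $t_i$ permutes the $y_j$ and the $J_j$ in the same way. For $k=0$ we have $J=J_0=1$, and integration over $\Delta_0$ means evaluation.

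**Lemma 4.1.** (i) *$J=\sum_{j=0}^kJ_j$, and $dy_1\wedge\dots\wedge dy_k=J_0\,dt_1\wedge\dots\wedge dt_k$.*

(ii) *At every point where $\nabla^2\psi(x)x=0$, we have $J_j=t_jJ$ for all $j$.*

**Proof.** (i) Let $H_i$ denote the rows of $H$. Subtracting column $0$ from the other columns gives
$$J_0=\det(H_{ij}-H_{i0})_{i,j=1}^k=\det(\partial y_i/\partial t_j)_{i,j=1}^k.$$
The same operation shows that $J$ is the determinant with rows $\mathbf 1,H_1-H_0,\dots,H_k-H_0$. Expand it by multilinearity. Terms containing $H_0$ twice vanish, and the term without $H_0$ is $J_0$. The term with $-H_0$ in row $j$ equals $J_j$, as one sees by exchanging rows $0$ and $j$.

(ii) The assumption gives $\sum_it_iH_i=0$. By symmetry we may suppose that $t_0>0$. For $j\ge1$, substitute $H_0=-\sum_{i\ge1}(t_i/t_0)H_i$ into $J_j$. Only the term $i=j$ survives, and exchanging rows $0$ and $j$ gives $J_j=(t_j/t_0)J_0$. By (i), $J=J_0/t_0$. □

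Now let $z_0,z_1,\dots$ be independent random vectors with a common finitely supported distribution of mean zero. Put

$$M_k:=\frac1{k+1}\,\mathbb E\int_{\Delta_k}J\,dt,$$

so that $M_0=1$. The next lemma lowers the dimension of the simplex by one.

**Lemma 4.2.** *For every $k\ge1$,*
$$M_k=\frac1k\,\mathbb E\int_{\Delta_{k-1}}\sum_{j=0}^{k-1}y_jJ_j\,dt,$$
*where the integrand is formed from $z_0,\dots,z_{k-1}$.*

**Proof.** The numbers $\mathbb E\int_{\Delta_k}J_j\,dt$ are equal by symmetry. So Lemma 4.1(i) and Stokes' theorem give

$$M_k=\mathbb E\int_{\Delta_k}dy_1\wedge\dots\wedge dy_k=\sum_{j=0}^k(-1)^j\,\mathbb E\int_{F_j}y_1\,dy_2\wedge\dots\wedge dy_k,$$

where the face $F_j=\{t_j=0\}$ is oriented by the order of its vertices.

Let $j\ge1$. On $F_j$ the point $x$ does not depend on $z_j$. Thus $z_j$ enters the restricted form only through $y_j$, and it enters linearly. As $z_j$ has mean zero and is independent of the other vectors, the $j$-th term vanishes.

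The face $F_0$ is the $(k-1)$-simplex belonging to $z_1,\dots,z_k$, with oriented coordinates $t_2,\dots,t_k$. Renaming these vectors $z_0,\dots,z_{k-1}$ and using Lemma 4.1(i) in dimension $k-1$, we get $M_k=\mathbb E\int_{\Delta_{k-1}}y_0J_0\,dt$. By symmetry, $y_0J_0$ can be replaced by the average of the $k$ products $y_jJ_j$. □

For $\psi(x)=\|x\|_2^2/2$, the $M_k$ are the elementary symmetric functions of the covariance eigenvalues. Their ratios govern volume sampling (Belhadji, Bardenet, & Chainais, 2020; Deshpande, Rademacher, Vempala, & Wang, 2006), which motivated this construction. Writing a Jacobian as an exact form is classical, and a related cancellation of determinant weights across facets appears in Ivanov (2026). We apply the lemmas to a smoothed norm, for which Lemma 4.1(ii) makes the boundary integrand nonnegative.

**Theorem 4.3.** *Let $\nu$ be a probability measure with finite support $S$ and barycenter $f$ in a seminormed space, and let $z_0,\dots,z_n$ be independent with distribution $\nu$. Then*

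$$\prod_{k=1}^n\|f-\operatorname{conv}_kS\|\le\frac1{n+1}\,\mathbb E\operatorname{Vol}(z_0,\dots,z_n). \tag{4}$$

**Proof.** After a translation and a restriction to a subspace, $f=0$ and the space is $\mathbb R^N$. Both sides of (4) are continuous under convergence of seminorms that is uniform on bounded sets. Every seminorm is such a limit of norms $(\sum_{l\in F}l(x)^{2q})^{1/(2q)}$, with $q$ a positive integer and $F$ a finite set spanning the dual. So we may assume that $\|\cdot\|$ is a norm of class $\mathcal C^\infty$ outside the origin.

Write $d_k=\|0-\operatorname{conv}_kS\|$. We may assume that $d_n>0$. Choose a convex $\theta\in\mathcal C^\infty(\mathbb R)$ with $\theta'=0$ on $(-\infty,d_n/4]$ and $\theta'=1$ on $[d_n/2,\infty)$. Then $\psi(x):=\theta(\|x\|)$ is smooth and convex, and

$$|\nabla\psi(x)\cdot h|\le\|h\|\quad\text{for all }x,h. \tag{5}$$

Where $\|x\|>d_n/2$, the gradient of $\psi$ is that of the norm. There, Euler's identities give

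$$\nabla\psi(x)\cdot x=\|x\|,\qquad\nabla^2\psi(x)x=0. \tag{6}$$

Let $1\le k\le n$ and $t\in\Delta_{k-1}$. Then $x\in\operatorname{conv}_kS$, so $\|x\|\ge d_k\ge d_n$. By (6) and Lemma 4.1(ii),
$$\sum_jy_jJ_j=J\sum_jt_jy_j=\|x\|\,J.$$
Since $J\ge0$, Lemma 4.2 yields

$$M_k=\frac1k\,\mathbb E\int_{\Delta_{k-1}}\|x\|\,J\,dt\ge d_kM_{k-1}. \tag{7}$$

Hence $d_1\cdots d_n\le M_n$.

It remains to show that $\int_{\Delta_n}J\,dt\le\operatorname{Vol}(z_0,\dots,z_n)$ for fixed $z_0,\dots,z_n$. The convex function $u(t_1,\dots,t_n):=\psi(z_0+\sum_it_i(z_i-z_0))$ on $\mathbb R^n$ has Hessian determinant $J$. By (5), $\nabla u$ takes values in $Y(z_0,\dots,z_n)$. If $\nabla u(t)=\nabla u(t')$ with $t\ne t'$, then $u$ is affine on the segment joining these points, and so $J(t)=0$. Thus $\nabla u$ is injective on the open set $\{J>0\}$. The change of variables formula gives $\int_{\Delta_n}J\,dt\le\lambda_n(Y)$. □

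If $S$ lies in an affine subspace of dimension $n-1$, the right-hand side of (4) is zero, and so $f\in\operatorname{conv}_nS$. This is Carathéodory's theorem.

## 5. Approximation of functions computed by infinite networks

The following theorem is the main result. Empirical means need not converge to $f$ in norm under (R1) and (R2). We avoid this difficulty by the counting argument used for sample compression by Littlestone and Warmuth (1986).

**Theorem 5.1.** *Let $G_\phi$ be a bounded dictionary in a seminormed space and let $w$ represent $f$. Then for every $n\ge1$,*

$$\prod_{k=1}^n\big\|f-\|w\|_1\operatorname{conv}_kG_w\big\|\le V_n(w)^n.$$

*In particular, $\|f-\operatorname{span}_nG_\phi\|\le\delta_n\le V_n(w)$.*

**Proof.** By homogeneity, let $\|w\|_1=1$. We may assume that $\Lambda=-\Lambda$. Fix $s>s_\phi$ and $\eta>0$. For $l\in\Lambda$ we have $l(f)=\mathbb E\,l(g_a)$ and $|l(g_a)|\le s$. Let $N\ge2sn/\eta$, draw $a_1,\dots,a_N$ independently from $P_w$, and put
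$$f_N=\frac1N\sum_{i=1}^Ng_{a_i},\qquad S_N=\{g_{a_1},\dots,g_{a_N}\}.$$

For each $k\le n$, fix a finite set $C_k\subset\Delta_{k-1}$ that is $\eta/s$-dense in the $\ell_1$-metric. Consider $c\in C_k$, indices $i_0,\dots,i_{k-1}\le N$, and $h=\sum_jc_jg_{a_{i_j}}$. Condition on the parameters with these indices. Almost surely $h\in\operatorname{conv}_kG_w$, so there is $l\in\Lambda$ with $l(f-h)\ge\delta_k-\eta$.

In the sum $l(f_N-f)=N^{-1}\sum_i(l(g_{a_i})-l(f))$, the fixed indices contribute at least $-2sn/N\ge-\eta$. By Hoeffding's inequality, the remaining ones contribute less than $-\eta$ with probability at most $\exp(-N\eta^2/(2s^2))$. By (R2) and Fubini's theorem,

$$\Pr\{\|f_N-h\|<\delta_k-3\eta\}\le\exp(-N\eta^2/(2s^2)).$$

There are at most $N^n\sum_k|C_k|$ such events. Hence, with probability $p_N\to1$,
$$\|f_N-\operatorname{conv}_kS_N\|\ge\delta_k-4\eta\quad\text{for all }k\le n.$$

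Apply Theorem 4.3 to the empirical measure and take expectations. Tuples with a repeated index have volume zero, so

$$p_N\prod_{k=1}^n(\delta_k-4\eta)_+\le\frac{1}{(n+1)N^{n+1}}\sum_{i_0,\dots,i_n}\mathbb E\operatorname{Vol}(g_{a_{i_0}},\dots,g_{a_{i_n}})\le V_n(w)^n.$$

Let $N\to\infty$ and then $\eta\to0$. The last assertion follows because the $\delta_k$ are non-increasing. □

The hypotheses hold in the standard function spaces, including two nonseparable ones.

**Theorem 5.2.** *Let $\Omega$ and $A$ be Borel subsets of Euclidean spaces with $\sigma$-finite Borel measures $\rho$ and $\mu$, and let $\phi$ be Borel. Suppose that $G_\phi$ is bounded in $\mathcal X$ and that $f\in\mathcal X$ is given by (1). Then $w$ represents $f$ when $\mathcal X$ is:*

(i) *a separable normed space whose bounded linear functionals commute with (1), such as $\mathcal L^p(\Omega,\rho)$ with $1\le p<\infty$, $\mathcal C_c(\Omega)$ with $\Omega$ locally compact, or $\mathcal C_0(\mathbb R^d)$;*

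(ii) *$\mathcal L^\infty(\Omega,\rho)$;*

(iii) *the space of all bounded functions on $\Omega$ with the supremum norm.*

**Proof.** If (R1) holds with a countable $\Lambda$, then (R2) follows. In case (i), such a set exists by separability. The examples have the commutativity property by Kůrková (2012, Theorem 5.2). In case (ii), take a countable dense subset of the unit ball of $\mathcal L^1(\Omega,\rho)$ and use Fubini's theorem.

In case (iii), let $\Lambda$ consist of the point evaluations. The set where $\sup_x|\sum_ic_i\phi(x,a_i)|$ exceeds a given number is a projection of a Borel set. It is therefore universally measurable (Kechris, 1995, Theorem 21.10). □

The bound (2) is recovered and extended as follows.

**Corollary 5.3.** *In a normed space, $\|f\|_{G_\phi}\le\|w\|_1$ holds in each of the following cases:*

(i) *all bounded linear functionals commute with the integral (1);*

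(ii) *$w$ represents $f$ and $\inf_nV_n(w)=0$.*

**Proof.** In case (ii), $\delta_n\to0$. In case (i), which is Kůrková's theorem, apply Theorem 5.1 to the seminorm $|l(\cdot)|$ for a bounded functional $l$. The sets $Y$ are segments, so $V_2(w)=0$ and $\delta_2=0$ for this seminorm. Hence $|l(f)|\le\|w\|_1\sup_{g\in G_\phi}|l(g)|$. As in Kůrková (2012), the Hahn–Banach theorem finishes the proof. □

Theorem 5.1 cannot be improved by any factor smaller than one, for any $n$, even if arbitrary output weights are allowed. Let $\vartheta$ be the Heaviside function.

**Proposition 5.4.** *Let $d>n$, let $A=\{1,\dots,d\}$ carry the counting measure, and let $\phi(x,a)=\vartheta(x_a)$ on $\mathbb R^d$ and $w\equiv1/d$. In the supremum norm,*

$$\prod_{k=1}^n\|f-\operatorname{span}_kG_\phi\|=\prod_{k=1}^n\delta_k=V_n(w)^n=\prod_{k=1}^n\Big(1-\frac kd\Big).$$

**Proof.** Consider a network using the units from a set $I$ of size $k$. At a point whose negative coordinates are exactly those in $I$, the network vanishes and $f=1-k/d$. The average of $k$ distinct units has error exactly $1-k/d$. So both errors equal $1-k/d$.

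For distinct $a_0,\dots,a_n$ we have $Y=Z_n$, and otherwise the volume is zero. Thus $V_n(w)^n$ is the probability that $n+1$ draws are distinct. □

The same dictionary shows the gain from using $w$ itself rather than its norm. Let $\mathsf S_m$ denote the $m$-th elementary symmetric function. For any probability vector $w$, the proof gives $V_n(w)^n=(n+1)!\,\mathsf S_{n+1}(w)$. Suppose that $w(j)\le cj^{-\beta}$ with $\beta>1$. Taking $t=m^\beta$ in $\mathsf S_m(w)\le t^{-m}\prod_j(1+tw(j))$, we get $V_n(w)\le C_{c,\beta}\,n^{1-\beta}$, independently of $d$. In contrast, no bound depending only on this dictionary and on $\|w\|_1$ can be smaller than $1-n/d$.

Let $\varepsilon_m(K)$ be the infimum of the radii for which $2^m$ balls cover $K$. The next estimate has the form of the inequality of Carl and Triebel (1980) for eigenvalues.

**Corollary 5.5.** *Let $G$ be a bounded nonempty subset of any normed space, $K=\operatorname{conv}(G\cup-G)$, and $\|f\|_G<\infty$. For all $n\ge1$ and $m\ge0$,*

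$$\Big(\prod_{k=1}^n\big\|f-\|f\|_G\operatorname{conv}_k(G\cup-G)\big\|\Big)^{1/n}\le2\pi\,2^{m/n}\,\varepsilon_m(K)\,\|f\|_G.$$

*In particular, $\|f-\operatorname{span}_nG\|\le4\pi\,\varepsilon_n(K)\,\|f\|_G$.*

**Proof.** For $h\in K$, Theorem 4.3 and Proposition 3.1(ii) give
$$\prod_{k=1}^n\|h-\operatorname{conv}_k(G\cup-G)\|\le2^m(2\pi\varepsilon_m(K))^n.$$
By continuity this holds on $\operatorname{cl}K$, which contains $f/\|f\|_G$ when $f\ne0$. □

For best approximation, this extends the bound of Li and Siegel (2024) to all normed spaces and removes the powers of $n$ in Li (2024). It also controls the output weights.

In Hilbert spaces the volumes can be estimated spectrally.

**Corollary 5.6.** *Let $w$ represent $f$ in a separable Hilbert space. Let $\kappa=(\kappa_j)$ be the eigenvalues of the covariance operator of $\|w\|_1g_a$, where $a$ has distribution $P_w$. Then*
$$\delta_1^2\cdots\delta_n^2\le(2\pi)^n\,\mathsf S_n(\kappa).$$

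**Proof.** Let $\|w\|_1=1$. Here $\operatorname{Vol}^2=\omega_n^2\Gamma$, where $\Gamma$ is the Gram determinant of the vectors $g_{a_i}-g_{a_0}$. Let $\xi_j(a)$ be the coordinates of $g_a-f$ in an orthonormal eigenbasis. By the Cauchy–Binet formula, $\Gamma=\sum_{|I|=n}D_I^2$, where $D_I$ is the determinant with rows $(1,(\xi_j(a_i))_{j\in I})$, $0\le i\le n$.

The functions $1,\xi_1,\xi_2,\dots$ are orthogonal in $\mathcal L^2(P_w)$. Expanding the square therefore gives $\mathbb ED_I^2=(n+1)!\prod_{j\in I}\kappa_j$. By the Cauchy–Schwarz inequality, $V_n(w)^{2n}\le n!\,\omega_n^2\,\mathsf S_n(\kappa)$. Now apply Theorem 5.1 and (A.1). □

Since $\mathsf S_n(\kappa)\le(\sum_j\kappa_j)^n/n!$, we get $\delta_n^2\le2\pi e\,(s_\phi^2\|w\|_1^2-\|f\|^2)/n$. This is the Maurey–Jones–Barron bound up to the factor $2\pi e$. Likewise, in a space of type $p$, Proposition 3.1(iii) gives Maurey's rate $V_n(w)=O(n^{1/p-1})$.

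## 6. Volumes with respect to perceptrons

Let $\sigma:\mathbb R\to[0,1]$ be non-decreasing and let $\phi_\sigma(x,(v,b))=\sigma(v\cdot x+b)$. We use the supremum norm on the whole of $\mathbb R^d$. Neither continuity of $\sigma$ nor boundedness of the parameters is assumed.

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. For all such $\sigma$, all $d,n\ge1$, every $\sigma$-finite Borel measure $\mu$ on $\mathbb R^{d+1}$, and every $f$ given by (1) with $\phi=\phi_\sigma$,*

$$\big\|f-\|w\|_1\operatorname{conv}_nG_w\big\|_{\sup}\le V_n(w)\le C\sqrt d\,\|w\|_1\,n^{-\frac12-\frac1{2d}}.$$

**Proof.** By Theorems 5.1 and 5.2(iii), it suffices to bound $\operatorname{Vol}(z_0,\dots,z_n)$ for $z_i(x)=\pm\sigma(v_i\cdot x+b_i)$. We combine chaining, as in Matoušek (1995), with Šidák's inequality, as in Giannopoulos (1997). Put
$$u(x)=(z_i(x)-z_0(x))_{i=1}^n,\qquad T=u(\mathbb R^d)\subseteq[-2,2]^n.$$

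First we cover $T$. On $\{0,\dots,n\}\times[0,1]$ consider the sets
$$B_x=\{(i,\tau)\mid\sigma(v_i\cdot x+b_i)>\tau\}.$$
Their VC-dimension is at most $d$. Indeed, suppose that $d+1$ points $(i_j,\tau_j)$ are shattered, and take a nontrivial relation $\sum_jc_jv_{i_j}=0$. Choose $B_x$ containing exactly those of the points with $c_j>0$, and $B_{x'}$ containing exactly the others. Monotonicity gives $c_jv_{i_j}\cdot(x-x')>0$ whenever $c_j\ne0$, a contradiction.

Let $P$ be the product of the distribution $(\frac12,\frac1{2n},\dots,\frac1{2n})$ and the Lebesgue measure on $[0,1]$. With $\zeta_i=z_i(x)-z_i(x')\in[-1,1]$,

$$\|u(x)-u(x')\|_2^2\le2\sum_{i=1}^n|\zeta_i|+2n|\zeta_0|=4n\,P(B_x\triangle B_{x'}).$$

By Theorem A.2, for $0<r\le2\sqrt n$ the set $T$ contains a Euclidean $r$-net of at most $(120n/r^2)^d$ points.

For $j\in\mathbb Z$ put $r_j=2^{-j}\sqrt{120}\,n^{1/2-1/(2d)}$, and let $j_0$ be the least integer with $r_{j_0}\le2\sqrt n$. For $j\ge j_0$ choose an $r_j$-net $T_j\subseteq T$ with $|T_j|\le n4^{dj}$, and let $T_{j_0-1}=\{0\}$. Link each point of $T_j$ to a point of $T_{j-1}$ at distance at most $2r_j$. Let $D_j$ be the set of the resulting differences.

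Next we find a large subset of $L$. Put $\beta_j=4^j$ for $j\le0$ and $\beta_j=3\sqrt{dj}$ for $j\ge1$, and let

$$Q=\{c\in\mathbb R^n\mid|c\cdot y|\le2r_j\beta_j\text{ for all }j\ge j_0,\ y\in D_j\}.$$

Sum along the links and use the density of $\bigcup_jT_j$ in $T$. For $c\in Q$ and $y\in T$ this gives
$$|c\cdot y|\le\sum_{j\in\mathbb Z}2r_j\beta_j\le R:=16\sqrt d\,r_0.$$
Hence $Q\subseteq RL$.

Let $q(\beta)$ be the standard Gaussian measure of $[-\beta,\beta]$. We have $q(\beta)\ge\beta/2$ for $\beta\le1$, and $-\ln q(\beta)\le2e^{-\beta^2/2}$ for $\beta\ge3$. So

$$-\sum_{j\in\mathbb Z}4^{dj}\ln q(\beta_j)\le\ln2\sum_{i\ge0}(2i+1)4^{-i}+2\sum_{j\ge1}(4e^{-9/2})^j<2.$$

By Theorem A.3, the Gaussian measure of $Q$ is at least $e^{-2n}$. Consequently $\lambda_n(Q)\ge e^{-2n}$ and $\lambda_n(L)\ge(e^2R)^{-n}$. If $L$ is unbounded, the volume is zero. Otherwise, Theorem A.1(i) and (A.1) give

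$$\operatorname{Vol}(z_0,\dots,z_n)^{1/n}\le2\pi e^3R/n=C\sqrt d\,n^{-\frac12-\frac1{2d}}.\qquad\square$$

For odd $d$, Kainen, Kůrková, and Vogt (2007) showed that every $f\in\mathcal C^d(\mathbb R^d)$ of weakly controlled decay, in particular every Schwartz function, has a representation

$$f(x)=\int_{S^{d-1}\times\mathbb R}w_f(v,b)\,\vartheta(v\cdot x+b)\,dv\,db \tag{8}$$

with an explicit integrable $w_f$.

**Corollary 6.2.** *Let $f$ satisfy (8) with $w_f\in\mathcal L^1(S^{d-1}\times\mathbb R)$, and let $\sigma$ be non-decreasing with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. Then for all $n$,*

$$\|f-\operatorname{span}_nG_{\phi_\sigma}\|_{\sup}\le C\sqrt d\,\|w_f\|_1\,n^{-\frac12-\frac1{2d}}.$$

**Proof.** For $\tau>0$, define $f_\tau$ by (8) with $\sigma(\tau\,\cdot)$ in place of $\vartheta$. For $\eta>0$,

$$|f(x)-f_\tau(x)|\le\int_{|v\cdot x+b|\le\eta}|w_f|\,dv\,db+\|w_f\|_1\sup_{|t|>\eta}|\sigma(\tau t)-\vartheta(t)|.$$

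The domain of the integral has measure proportional to $\eta$ and independent of $x$. Hence $f_\tau\to f$ uniformly as $\tau\to\infty$. Apply Theorem 6.1 to $f_\tau$. □

Kůrková (2012, Corollary 6.2) obtained the rate $n^{-1/2}$ in $\mathcal L^2$ on domains of finite measure. The exponent $\frac12+\frac1{2d}$ is not new. Ma, Siegel, and Xu (2022) proved it in the supremum norm for Heaviside units on bounded domains, and Siegel and Xu (2024) showed that it is optimal for sigmoidal units of bounded variation with bounded output weights. Theorem 6.1 gives it for all monotone activations with values in $[0,1]$, on all of $\mathbb R^d$, with the network's own units and with explicit dependence on $d$.

## 7. Discussion

The $\mathcal L^1$-norm of an output-weight function bounds the total weight that approximating networks need. The numbers $V_n(w)$ also bound how many units they need. The same inequality holds in every norm, with the best possible constant and without oversampling. Identity (7) explains why: when $k$-term convex combinations are sampled with weights proportional to the Hessian determinant of the norm, their mean error is exactly $M_k/M_{k-1}$, and these ratios telescope.

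The results have two limitations. They assert that good networks exist, whereas Li and Siegel (2024) and Li (2024) analyze greedy algorithms, and no efficient construction is claimed here. Also, $V_n(w)$ bounds the geometric mean of the first $n$ errors. It can therefore be much larger than $\delta_n$ for a particular function, for instance when the errors decay very rapidly.

## Appendix

The following standard facts were used. From $\omega_n=\pi^{n/2}/\Gamma(n/2+1)$ and $(n/e)^n\le n!\le2^n\Gamma(n/2+1)^2$, we have

$$n!\,\omega_n^2\le(2\pi)^n,\qquad\omega_n^{2/n}\le2\pi e/n. \tag{A.1}$$

**Theorem A.1** (Blaschke–Santaló and Urysohn; see Schneider, 2014).

(i) *If $L\subset\mathbb R^n$ is an origin-symmetric convex body with polar $Y$, then $\lambda_n(L)\lambda_n(Y)\le\omega_n^2$.*

(ii) *If $Y\subset\mathbb R^n$ is nonempty, compact and convex and $\gamma$ is a standard Gaussian vector, then*
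$$(\lambda_n(Y)/\omega_n)^{1/n}\le\mathbb E\max_{y\in Y}(\gamma\cdot y)\,/\,\mathbb E\|\gamma\|_2.$$

A family of sets *shatters* a finite set if it cuts out all of its subsets. Its *VC-dimension* is the largest size of a shattered set.

**Theorem A.2** (Haussler, 1995, Corollary 1). *Let $P$ be a probability measure, $d\ge1$ and $0<\epsilon\le1$. Consider a family of measurable sets of VC-dimension at most $d$ whose distinct members satisfy $P(B\triangle B')\ge\epsilon$. It has at most $e(d+1)(2e/\epsilon)^d\le(30/\epsilon)^d$ members.*

**Theorem A.3** (Šidák, 1967). *The standard Gaussian measure of a finite, and hence of a countable, intersection of origin-symmetric slabs in $\mathbb R^n$ is at least the product of their measures.*
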